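# Finite-time convergence on each sample, divergence on the data set: a sharp window for signed-power training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lyapunov-based weight updates of Rankawat, Rankawat and Oza make a neuron fit any one sample in finite time. We ask whether they fit a data set whose samples are presented in turn, epoch after epoch. For $N$ random inputs in dimension $n$, we determine the asymptotic stability boundary for every distribution of gains. With equal gains, training diverges exponentially when $N/n$ lies in an explicit window around $1$, and converges outside its closure. For the sign update with uniform inputs, the window is $3/4<N/n<2\log 2$. The divergence occurs with noiseless, realizable targets, and no fixed tuning of the gains shrinks the window. We also obtain the exact growth rate, and prove that the instability persists in a class of networks of arbitrary depth.

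## 1 Introduction

Control theory offers training rules that remove an output error in finite time. Rankawat, Rankawat and Oza [1] derive two such rules by treating the loss as a Lyapunov function. Each weight is driven by a signed power $\phi(u)=|u|^\alpha\operatorname{sign}(u)$ of its gradient coordinate, with $\alpha=0$ in their single neuron rule. Their analysis holds one sample fixed, whereas their experiments run over a data set for many epochs. Since fitting one sample disturbs the others, it is natural to ask whether the data set is ever learned.

Related questions have been studied in adaptive filtering. Sethares et al. [2] showed that signed regressor adaptation can be exponentially unstable for particular input sequences, and Sethares [3] treated other nonlinear functions of the data. Lorenz, Rose and Schöpfer [4] give convergence conditions for oblique projections chosen in random order. For the classical fixed-order Kaczmarz method, De Sa et al. [5] compute expected errors in the proportional limit, and Yu and Diakonikolas [6] prove tight worst-case bounds. That method uses orthogonal projections and cannot diverge. We know of no earlier result locating the divergence of repeated signed-power training on typical data.

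The closest random matrix result is that of Akemann, Byun and Kang [7]. They find the limiting spectrum of a product of two correlated complex Gaussian matrices, and the lower end of our window is where the origin enters their ellipse. An epoch, however, is an ordered product of $N$ oblique projections with non-Gaussian factors. Its stability requires control of every eigenvalue. We obtain this control from the spectral comparison theorems of [8, 9] and Hadamard's three-circles theorem.

For independent symmetric input coordinates distributed as $x$, the answer depends on their law only through

$$
\kappa=\frac{\mathbb E x^2\;\mathbb E|x|^{2\alpha}}{(\mathbb E|x|^{1+\alpha})^2}.
$$

Define

$$
\gamma_-=\frac1\kappa,\qquad
\gamma_+=\frac{\kappa}{2(\kappa-1)}\log\frac{\kappa}{2-\kappa},\tag{1}
$$

with $\gamma_+=\infty$ if $\kappa\ge2$. Our contributions are threefold. First, we find the stability criterion and growth rate of a single neuron with arbitrary gains. Second, we transfer the instability to a class of deep networks in which every layer is trained. Third, we prove that $(\gamma_-,\gamma_+)$ is the divergence window for equal gains, and is contained in the divergence region for all other gains.

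Section 2.1 reduces an epoch to a matrix product. Sections 2.2–2.4 prove the three results in order. Section 3 evaluates the window, and Section 4 concludes.

## 2 Epoch analysis of the weight update

### 2.1 Motivation

Consider a sigmoid neuron $y=\sigma(w^\top x+b)$ with fixed bias. Put $\bar e=y-y^*$ and $E=|\bar e|^{1+\alpha}/(1+\alpha)$. The two updates of [1] are

$$
\dot w_i=-k_i\frac{\operatorname{sign}(x_i)\operatorname{sign}(\bar e)}{\sigma'(w^\top x+b)},\tag{2}
$$

$$
\dot w_i=-k_i\,\phi(\partial E/\partial w_i)\,E^\beta,\qquad \alpha,\beta>0,\quad\alpha+\beta<1.\tag{3}
$$

We assign $\alpha=0$ to (2), and write $K=\operatorname{diag}(k_i)$ for the positive gains. For any network with scalar output, (3) reads

$$
\dot w=-(1+\alpha)^{-\beta}|\bar e|^{\chi}\operatorname{sign}(\bar e)\,K\phi(\nabla_wy),
\qquad \chi=\alpha^2+(1+\alpha)\beta<1.\tag{4}
$$

Under either rule, the neuron's weights move parallel to $K\phi(x)$ until $\bar e=0$, which happens in finite time.

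Present $x_1,\dots,x_N$ in a fixed cyclic order, each until its error has settled. Suppose that some $w^*$ fits every target. An epoch then multiplies $w-w^*$ by

$$
T=P_N\cdots P_1,\qquad P_s=I-\frac{p_sg_s^\top}{g_s^\top p_s},\qquad p_s=K\phi(g_s),\tag{5}
$$

where $g_s=x_s$.

Let $X$ have rows $x_s^\top$. The matrix $T$ fixes $\ker X$ pointwise. Write $\bar T$ for its action on $\mathbb R^n/\ker X$, and $\rho_n$ for the spectral radius of $\bar T$. If $\rho_n<1$, all training errors vanish exponentially. If $\rho_n>1$, then from almost every initial weight, $X(w-w^*)$ grows at the exponential rate $\rho_n$ per epoch.

Define the $N\times N$ matrix $G(z)$ by $G_{ss'}=g_s^\top p_{s'}$ for $s\ge s'$, and $G_{ss'}=z\,g_s^\top p_{s'}$ for $s<s'$.

**Lemma 1.** *For any nonzero vectors $g_s$ and any $z\notin\{0,1\}$, the matrix $G(z)$ is singular if and only if $1/z$ is an eigenvalue of $T$.*

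*Proof.* For $a\in\mathbb C^N$, put $v_s=\sum_{s'\le s}a_{s'}p_{s'}+z\sum_{s'>s}a_{s'}p_{s'}$. Then

$$
v_s-v_{s-1}=(1-z)a_sp_s,\qquad v_0=zv_N,\qquad (Ga)_s=g_s^\top v_s.\tag{6}
$$

Thus $(Ga)_s=0$ means $v_s=P_sv_{s-1}$. If $Ga=0$ with $a\ne0$, then $v_0\neq0$ and $Tv_0=v_0/z$.

Conversely, suppose $Tu_0=u_0/z$ with $u_0\ne0$. Define $a$ by $u_s=P_su_{s-1}=u_{s-1}+a_sp_s$. Then $v_s=(1-z)u_s$, so $a\ne0$ and $Ga=0$. ∎

Three samples can already cause divergence. The matrix

$$
X(u)=\begin{pmatrix}u&1&1\\1&-1&u\\1&u&-1\end{pmatrix}
$$

has determinant $(1+u)^2(2-u)$, and applying $\phi$ entrywise gives $X(u^\alpha)$. If $u^\alpha<2<u$, then $\det G(1)<0<\det G(0)$. Hence $T$ has an eigenvalue greater than $1$ for all gains. The next section shows when such behaviour is typical.

### 2.2 Single Neuron Case

**Assumption 1.** The exponent $\alpha\in[0,1)$ is fixed, and $N/n\to\gamma\in(0,\infty)$. The entries $x_{si}$ are independent copies of a symmetric variable $x$ with bounded density and $\mathbb Ee^{c|x|}<\infty$ for some $c>0$. The gains are deterministic and lie in a fixed interval $[k_-,k_+]\subset(0,\infty)$. Their empirical law $\nu_n$ converges to a law $\nu$ with mean $\bar k$.

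Cauchy–Schwarz gives $\kappa>1$. "With high probability" means with probability tending to one. Constants $c,C$ do not depend on $n$.

For $|z|<1$, consider the following equation in $t$:

$$
\int c_k\,d\nu(k)=\gamma,\qquad c_k=\frac{kt}{1-q_k},\qquad q_k=ze^{-kt}.\tag{7}
$$

Write $h(u)=u/(1-e^{-u})$. This function is convex and increasing, with $h(0)=1$. For $\gamma>1$, let $t_*>0$ solve $\int h(kt_*)\,d\nu=\gamma$.

**Lemma 2.** *Equation (7) has a unique solution $t(z)$ with $\operatorname{Re}t>0$. It is bounded, holomorphic, and positive for real $z$. It depends continuously on $(\gamma,\nu)$, locally uniformly in $z$. If $\gamma>1$, then $\operatorname{Re}t\ge t_*$. If $\gamma\ne1$, then $c_k$ is bounded uniformly over $|z|<1$ and $k\in[k_-,k_+]$.*

*Proof.* With $\omega=\gamma/t$, the equation becomes

$$
\omega=\int\frac{k\,d\nu(k)}{1-ze^{-\gamma k/\omega}}.
$$

The right side maps the right half-plane into a compact subset of $\{\operatorname{Re}\omega>\bar k/2\}$. By Schwarz–Pick, it has a unique fixed point, to which all iterates converge. Montel's theorem and uniqueness give holomorphy, reality and continuity. The bound on $\operatorname{Re}\omega$ gives

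$$
|t|^2\le(2\gamma/\bar k)\operatorname{Re}t.\tag{8}
$$

Suppose $\gamma>1$. The condition $\operatorname{Re}t\ge t_*$ says that $\omega$ lies in the disc with diameter $[0,\gamma/t_*]$. For such $\omega$, the number $(1-q_k)^{-1}$ lies in the disc with diameter $[0,(1-e^{-kt_*})^{-1}]$. Integrating against $k\,d\nu$ shows that the first disc is invariant, so it contains the fixed point. This also bounds $c_k$.

Suppose $\gamma<1$. If $q_k\to1$ along a sequence, then $\operatorname{Re}t\to0$. By (8), $t\to0$, and hence $z\to1$. It therefore suffices to work near $z=1$. Setting $z=e^{-\zeta}$ and $t=\zeta\tau$ gives

$$
c_k=\frac{k\tau}{1+k\tau}\,h\big(\zeta(1+k\tau)\big).
$$

At $\zeta=0$, equation (7) has a simple positive root $\tau$, which continues holomorphically. This branch agrees with $t(z)$ for small $\zeta>0$ by uniqueness, and then on a half-disc by the identity theorem. On this branch $c_k$ is bounded. ∎

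The stability criterion uses

$$
\Lambda(r)=\int_0^1r^{2u}\,du,\qquad
\theta(z)=\frac1\gamma\int|c_k|^2\Lambda(|q_k|)\,d\nu(k),\qquad
\theta^*=\sup_{|z|<1}\theta(z).\tag{9}
$$

The function $\theta$ is continuous and vanishes at $0$. It is subharmonic, because each $|c_k|^2|q_k|^{2u}$ is.

Two conventions apply in the proofs. First, we condition every entry on $|x_{si}|\le\log^2n$. This changes the law of the data by $o(1)$ in total variation, and changes $\kappa$ by $o(1)$.

Second, to prepare for deep networks, we allow $g_s=(x_s,\eta_s)$. Here $\eta_s\in\mathbb R^d$ is deterministic and uniformly bounded, $d\geq0$ is fixed, and the extra coordinates have fixed positive gains. Write

$$
\frac{G(z)}{N\,\mathbb E[x\phi(x)]}=\hat A(z)=A(z)+F(z),
$$

where $A$ comes from the random coordinates. The entries of $F$ are deterministic and $O(1/n)$. We set $\|M^{-1}\|=\infty$ when $M$ is not invertible.

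We use the following combination of Theorems 2.2 and 2.4 of [8]; the second is due to [9].

**Comparison theorem.** *Let $M$ be a self-adjoint $D\times D$ random matrix such that $M-\mathbb EM$ is a sum of independent centred self-adjoint matrices of norm at most $b$. Put $\varsigma^2=\|\mathbb E(M-\mathbb EM)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Expand $M-\mathbb EM$ in real orthonormal random variables, and obtain $M_{\rm free}$ by replacing these with free standard semicircular elements. With probability at least $1-(D+1)e^{-u}$, the spectra of $M$ and $M_{\rm free}$ are within Hausdorff distance*

$$
C\big(\sqrt{v\varsigma}\,(\log D)^{3/4}+v\sqrt u+b^{1/3}\varsigma^{2/3}u^{2/3}+bu\big),
$$

*where $C$ is universal.*

Applied to the self-adjoint dilation of a square matrix $M$, it compares $\|M^{-1}\|^{-1}$ with $\|M_{\rm free}^{-1}\|^{-1}$.

**Lemma 3.**

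*(a) Let $\mathcal D\subset\{0<|z|<1\}$ be a set on which the $c_k$ are uniformly bounded and $\sup\kappa\theta<1$. With high probability, $\|A(z)^{-1}\|\le C/|z(1-z)|$ for all $z\in\mathcal D$.*

*(b) If $\kappa\theta(z')>1$, there are deterministic $z_n$ with $|z_n|\le|z'|$ such that $\|\hat A(z_n)^{-1}\|\ge n^{1/9}$ with high probability.*

*Proof.* **Step 1: a linearization.** In (a), use $t=t(z)$. In (b), use the solution of (7) for $(N/n,\nu_n)$, and restrict to $0<|z|\le|z'|$. In both cases $t$ and $c_k$ are bounded.

Let $S$ be the forward cyclic shift on $\mathbb C^N$, and choose $\mu$ with $\mu^N=z$. Define circulant matrices

$$
\Pi_i=\frac{k_it}{N}\Big(\big(1+\tfrac{k_it}{N}\big)I-\mu S\Big)^{-1}
=\frac{\tilde c_i}{N}\sum_{j=0}^{N-1}(\lambda_iS)^j,
$$

where

$$
\lambda_i=\frac{\mu}{1+k_it/N},\qquad
\tilde c_i=\frac{k_it}{(1+k_it/N)(1-\lambda_i^N)}.
$$

We have $|\lambda_i|<1$ and $\lambda_i^N=q_{k_i}(1+O(|t|^2/N))$. Since $t/(1-q_k)$ is bounded, $\tilde c_i=c_{k_i}+O(1/n)$.

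The eigenvalues of $\Pi_i$ have modulus at most $C\min\{1,(N|1-\lambda_i\zeta|)^{-1}\}$, where $\zeta$ ranges over the $N$th roots of unity. Therefore

$$
\|\Pi_i\|\le C,\qquad\operatorname{Tr}|\Pi_i|\le C\log n.\tag{10}
$$

Put

$$
\varepsilon_n=\frac1N\sum_i\operatorname{Tr}\Pi_i-1,\qquad
\Theta_n=\frac\kappa N\sum_i\|\Pi_i\|_{\rm HS}^2.
$$

Here $\operatorname{Tr}\Pi_i=\tilde c_i$, and a Riemann sum gives $\|\Pi_i\|_{\rm HS}^2=|c_{k_i}|^2\Lambda(|q_{k_i}|)+O(1/n)$. The integrands in (7) and (9) are uniformly Lipschitz in $k$, since $k\,\partial_kc_k=c_k-q_kc_k^2$. Thus $\varepsilon_n\to0$ and $\Theta_n\to\kappa\theta$ uniformly. In (b) we have, more precisely, $\varepsilon_n=O(1/n)$.

Let $X_i$ and $\Phi_i$ be the diagonal matrices with entries $x_{si}$ and $\phi(x_{si})$, rescaled so that

$$
\mathbb EX_i^2=\mathbb EX_i\Phi_i=I,\qquad\mathbb E\Phi_i^2=\kappa I.
$$

Set $U_i=|\Pi_i|^{1/2}$ and $V_i=\Pi_i|\Pi_i|^{-1/2}$. On $\mathbb C^N\oplus(\mathbb C^N)^n$, with block projections $Q_1,Q_2$, define $J=Q_2-Q_1$ and

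$$
Z=\begin{pmatrix}0&(X_iU_i)_i\\(V_i\Phi_i)_i&0\end{pmatrix},\qquad
L=J+\mathbb E[ZJZ]+Z.
$$

The diagonal blocks of $L$ are $\varepsilon_nI$ and $\bigoplus_i(I-\Pi_i)$. Also,

$$
\Pi_i(I-\Pi_i)^{-1}=\frac{k_it}{N(1-z)}\sum_{j=0}^{N-1}(\mu S)^j.\tag{11}
$$

Hence the Schur complement of the second block is

$$
\varepsilon_nI-\frac t{1-z}\,\Delta A(z)\Delta^{-1},\qquad\Delta=\operatorname{diag}(\mu^s).\tag{12}
$$

The summands of $Z$ indexed by $(s,i)$ are independent and have disjoint supports. By (10), each has Hilbert–Schmidt norm at most $n^{-1/2}\log^Cn$, and $\varsigma^2\le C\log n$. The comparison theorem with $u=\log^2n$ thus has error $o(n^{-1/7})$, with failure probability smaller than any power of $1/n$. This remains true after adding a deterministic matrix, or multiplying on both sides by $\Gamma=Q_1+\sqrt{\log n}\,Q_2$.

**Step 2: the free operator.** Write $Z=\sum_jZ_j\zeta_j$ with real orthonormal $\zeta_j$. Realize the semicircular elements as $\ell_j+\ell_j^*$ on the full Fock space, where the creation operators satisfy $\ell_j^*\ell_{j'}=\delta_{jj'}$. We factor in the manner of Lehner [10]:

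$$
L_{\rm free}=(1+C_-)J(1+C_+),\qquad
C_+=\sum_jJZ_j\otimes\ell_j,\qquad C_-=\sum_jZ_jJ\otimes\ell_j^*.\tag{13}
$$

Let $\mathcal S(Y)=\mathbb E[Z^*YZ]$. For $Y$ commuting with $J$, we have $(C_+^j)^*YC_+^j=\mathcal S^j(Y)$. With $W=0\oplus\bigoplus_i|\Pi_i|$, direct calculation gives

$$
\mathcal S(Q_1)=W,\qquad\mathcal S(W)=\Theta_nQ_1,\qquad
\mathcal S(Q_2)\le C(\log n)Q_1.\tag{14}
$$

The corresponding map for $C_-^*$ is $Y\mapsto\mathbb E[ZYZ^*]$. It satisfies (14) with $\kappa W$ in place of $W$.

**Step 3: proof of (a).** By (14), $\|Q_1C_+^j\|^2\le C\Theta_n^{\lfloor j/2\rfloor}$ and $\|Q_2C_+^{j+1}\|^2\le C(\log n)\|Q_1C_+^j\|^2$. The Neumann series gives $\|\Gamma^{-1}(1+C_+)^{-1}\|\le C$, and likewise $\|(1+C_-)^{-1}\Gamma^{-1}\|\le C$. By (13) and comparison,

$$
\|(\Gamma L\Gamma)^{-1}\|\le C\tag{15}
$$

at each fixed $z\in\mathcal D$, outside an event of superpolynomially small probability.

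To make this simultaneous, let primes denote a second value of $z$, and put $l=k_i/k_1$. Then

$$
\Pi_i-\Pi_i'=l\big(I+(l^{-1}-1)\Pi_i\big)(\Pi_1-\Pi_1')\big(I+(l^{-1}-1)\Pi_i'\big).
$$

All these matrices are diagonal in the Fourier basis. It follows that $\Gamma L\Gamma$ is a $\tfrac12$-Hölder function of the bounded pair $(\tilde c_1,\lambda_1)$, with constant at most $n^C$. A union bound over a net of polynomial size proves (15) throughout $\mathcal D$.

The first block of $(\Gamma L\Gamma)^{-1}$ is the inverse of (12). Since $\varepsilon_n\to0$ and $\|\Delta\|\|\Delta^{-1}\|\le1/|z|$, (a) follows.

**Step 4: proof of (b).** By continuity and uniform convergence, there is $z_n$ on the segment from $0$ to $z'$, bounded away from $0$, with $\Theta_n(z_n)=1$. At this point let

$$
H=\varepsilon_nI+\frac t{1-z}\Delta F\Delta^{-1}
$$

act on the first block. Its columns have squared norm $O(1/n)$, so $\mathcal S(H^*H)\le(C/n)W$.

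Let $\psi_0$ be a coordinate vector of the first block, tensored with the vacuum, and put $\psi=\sum_{j=0}^{2m-1}(-C_+)^j\psi_0$. The terms have distinct Fock degrees and alternate between the two blocks. By (14), each even term has norm $1$, and its image under $H$ has squared norm $O(1/n)$. Consequently

$$
\|\psi\|^2\ge m,\qquad\|(1+C_+)\psi\|^2=2,\qquad\|H\psi\|^2\le Cm/n.
$$

Letting $m\to\infty$ and using (13) gives $\|(L_{\rm free}-H)^{-1}\|\ge c\sqrt n$. By comparison, with high probability $\|(L-H)^{-1}\|\ge n^{1/7}$ and $\|Z\|\le C\sqrt{\log n}$.

The Schur complement for $L-H$ is $-\frac t{1-z}\Delta\hat A\Delta^{-1}$. The second block has bounded inverse by (11), and $|t|$ is bounded below. Block inversion therefore gives

$$
n^{1/7}\le C(\log n)\big(1+\|\hat A(z_n)^{-1}\|\big),
$$

which proves (b). ∎

For a non-normal matrix, a large inverse need not indicate a nearby eigenvalue. The following crude upper bound will close this gap.

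**Lemma 4.** *For each $r_0<1$ there are $b,C>0$ such that, with high probability,*

$$
\int_{|z|\le r_0}\|\hat A(z)^{-1}\|^b\,d^2z\le n^C.
$$

*Proof.* Subscripts $x$ and $\eta$ denote the random and the extra coordinates. By a fourth-moment bound, with high probability $g_s^\top p_s$, $\|g_s\|^2$ and $\|(p_s)_x\|^2$ lie in $[cn,Cn]$ for every $s$. When this holds for sample $s$,

$$
\|P_sv\|^2\le\|v\|^2+\frac Cn\big((g_s^\top v)^2+(p_s^\top v)^2\big).
$$

The right side has expectation at most $(1+C/n)\|v\|^2$. By independence and Markov's inequality, all consecutive products of the $P_s$ have norm at most $n^2$ with high probability.

Fix $s$. The matrix $B=P_{s-1}\cdots P_1P_N\cdots P_{s+1}$ is independent of $x_s$. The range of $B_{x\eta}$ has dimension at most $d$, so the projection of $(p_s)_x$ onto it has bounded fourth moment. Thus, with high probability and for every $s$, the vector $(p_s)_x$ is at distance at least $1$ from that range. Let $\mathcal G$ be the intersection of these events.

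Let $a$ be column $s$ of $G(z)^{-1}$. By (6), $v_{s-1}=zBv_s$ and $g_s^\top v_s=1$. Except at finitely many $z$, it follows that

$$
v_s=\frac f{g_s^\top f},\qquad f=(I-zB)^{-1}p_s.
$$

On $\mathcal G$, equation (6) also gives $\|a\|\le n^C\|v_s\|$.

The $x$ rows of $(I-zB)f=p_s$ give $\|f_x\|\ge n^{-C}$ on $\mathcal G$. The $\eta$ rows and Cramer's rule then give

$$
\|a\|\le n^C\,|\det(I-zB_{\eta\eta})|^{-1}\max_{i\le n}\left|\frac{f_i}{g_s^\top f}\right|.\tag{16}
$$

The determinant is a product of at most $d$ factors $1-\lambda z$. By Hölder's inequality, its modulus to the power $-1/(d+1)$ has uniformly bounded integral over the disc.

For the last factor in (16), fix $z$ and condition on everything except $r=|x_{si}|$. If $\alpha=0$, then $f$ is fixed and $g_s^\top f=\pm f_ir+\text{const}$. The bounded density gives $\mathbb E|f_i/g_s^\top f|^{1/12}\le C$.

If $0<\alpha<1$, then

$$
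g_s^\top f=b_0+b_1r^\alpha+b_2r+b_3r^{1+\alpha},\qquad
|f_i|=|b_2+b_3r^\alpha|.
$$

We use the Turán–Nazarov inequality [11]. For a linear combination $p$ of four exponentials with exponents in $[0,2]$, an interval $I$ and a measurable $I'\subset I$, it states that

$$
\sup_I|p|\le e^{2|I|}(C|I|/|I'|)^3\sup_{I'}|p|.
$$

Apply it in the variable $\log r$, on $I=[-l,l]$ with $e^l=\epsilon^{-1/10}$. Linear independence gives $\sup_I|p|\ge c\max_j|b_j|$. The density of $\log r$ on $I$ is at most $Ce^l$, and $\mathbb P(\log r\notin I)\le Ce^{-l}$. Hence

$$
\mathbb P\big(|g_s^\top f|<\epsilon\max_j|b_j|\big)\le C\epsilon^{1/11}.
$$

Thus $\mathbb E|f_i/g_s^\top f|^{1/12}\le Cn$ in both cases.

Take $b=1/(24(d+1))$. Cauchy–Schwarz in (16) bounds the expectation of the required integral, restricted to $\mathcal G$, by $n^C$. Markov's inequality finishes the proof. ∎

**Theorem 1.** *Let Assumption 1 hold.*

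*(i) If $\kappa\theta^*<1$, the single neuron has $\rho_n<1$ with high probability.*

*(ii) If $\kappa\theta^*>1$, then $\rho_n\to1/R>1$ in probability, where $R=\inf\{|z|:\kappa\theta(z)>1\}$.*

*In case (ii), with the extra coordinates $\eta_s$ present, the spectral radius of $T$ exceeds any fixed number below $1/R$ with high probability.*

*Proof.* We begin with (ii). The maximum principle gives $\kappa\theta<1$ on $|z|<R$. By Lemmas 1 and 3(a), $\rho_n\le1/(R-\epsilon)$ with high probability, for each small $\epsilon>0$.

For the lower bound, fix $\delta>0$ with $R+2\delta<1$. Let $\mathcal B$ be the event that $\hat A$ is invertible throughout $|z|\le R+2\delta$. Since $\hat A(0)$ is invertible, Lemma 1 reduces the claim to $\mathbb P(\mathcal B)\to0$.

Write $M(r)=\max_{|z|\le r}\|\hat A(z)^{-1}\|$, and fix a small $\epsilon<\delta$. On $\mathcal B$, outside an event of vanishing probability, we claim that

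$$
M(R+\delta)\le n^C,\qquad M(R+\epsilon)\ge n^{1/9},\qquad M(R-\epsilon)\le C_\epsilon,\tag{17}
$$

with $C$ independent of $\epsilon$. The first bound follows from Lemma 4, because $\|\hat A^{-1}\|^b$ is subharmonic. The second is Lemma 3(b).

For the third, Lemma 3(a) and the maximum principle bound $\|A^{-1}\|$ on $|z|\le R-\epsilon/2$. There $Y=A^{-1}F$ has bounded Hilbert–Schmidt norm. The regularized determinant $D(z)=\det(I+Y)e^{-\operatorname{Tr}Y}$ satisfies Carleman's inequalities [12]:

$$
|D|\le e^{\|Y\|_{\rm HS}^2/2},\qquad
|D|\,\|(I+Y)^{-1}\|\le e^{(1+\|Y\|_{\rm HS}^2)/2}.
$$

The matrix $Y(0)$ is triangular with diagonal $O(1/n)$, so $D(0)\to1$. On $\mathcal B$, the function $D$ has no zeros. Harnack's inequality therefore bounds $|D|$ below on $|z|\le R-\epsilon$, which proves the third bound.

The three-circles theorem applied to (17) gives

$$
\frac19\log n\le O_\epsilon(1)+
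C\,\frac{\log\frac{R+\epsilon}{R-\epsilon}}{\log\frac{R+\delta}{R-\epsilon}}\,\log n.
$$

This is false for small $\epsilon$ and large $n$. Hence $\mathbb P(\mathcal B)\to0$.

For (i), we first record that

$$
\theta^*\ge\gamma\qquad\text{when }\gamma\le1.\tag{18}
$$

Indeed, $t(z)\to0$ as $z\uparrow1$, because a positive limit point would give $\gamma=\int h(kt)\,d\nu>1$. Thus $\Lambda(q_k)\to1$ uniformly, while $\int c_k^2\,d\nu\ge\gamma^2$.

In particular, $\kappa\theta^*<1$ excludes $\gamma=1$. Lemmas 2 and 3(a) then apply on the whole punctured disc. By continuity, $A$ is also invertible on the unit circle, except possibly at $1$. It remains to exclude $1$ as an eigenvalue of $\bar T$.

Put $m=\min(N,n)$. Almost surely $X$ has rank $m$, and $\det(I-\bar T)$ is then the $m$th elementary symmetric function of the eigenvalues of $I-T$. This function is analytic on each open orthant of data matrices, so it suffices to show that it is not identically zero there.

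For $\alpha>0$, it tends to $1$ at the boundary point where $x_s$ is a signed coordinate vector with index $\min(s,n)$.

For $\alpha=0$, evaluate it at the sign matrix of the orthant, which has rank $m$ with high probability [13]. At that point the $P_s$ are orthogonal projections for the inner product defined by $K^{-1}$. Their product is a strict contraction modulo $\ker X$, so the value is nonzero. ∎

### 2.3 Multi Neuron Case

Now consider a network with inputs $(\xi,x)$ and scalar output $y=f(Wx,\xi,\vartheta)$, where $f$ is a fixed $C^1$ function. The matrix $W$ holds the first-layer weights attached to $x\in\mathbb R^n$, with gains $k_{ji}$. The vector $\vartheta$ holds all other weights and biases, with fixed gains. Both $W$ and $\vartheta$ are trained by (3).

**Assumption 2.** The $\xi_s$ are deterministic and lie in a fixed compact set. The targets are produced by weights $w^*=(0,\vartheta^*)$, so they depend only on $\xi_s$. At $w^*$, the gradient of $f$ in its first argument is $b_s\delta$, where $\delta\ne0$ is fixed and $|b_s|\ge c>0$.

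This covers linear hidden layers of any depth and widths, followed by a sigmoid output, provided the product of the later layers is nonzero. It also covers deep sigmoid networks in which $w^*$ uses one first-layer unit and passes it on through positive weights.

**Theorem 2.** *Let Assumption 2 hold, and let Assumption 1 hold with the effective gains $k_i=\sum_jk_{ji}|\delta_j|^{1+\alpha}$. If $\kappa\theta^*>1$, then with high probability $w^*$ is a Lyapunov unstable fixed point of the epoch dynamics.*

*Proof.* Let $g_s\neq0$ be the gradient of the output for sample $s$ at $w^*$. Near $w^*$, every solution of (4) satisfies

$$
\frac{dw}{d\bar e}=\frac{K\phi(\nabla y)}{\nabla y^\top K\phi(\nabla y)}
=\frac{p_s}{g_s^\top p_s}+o(1)
$$

and settles in finite time. An epoch therefore sends $w^*+v$ to $w^*+Tv+o(\|v\|)$, with $T$ given by (5).

Dividing $g_s$ by $b_s$ does not change $P_s$. After this division, $G(z)$ is exactly the matrix of Section 2.2, with the effective gains and $\eta_s=\nabla_\vartheta f/b_s$. By Lemma 1 and Theorem 1, $T$ has an eigenvalue outside the closed unit disc with high probability.

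Split $v=v_++v_-$ according to eigenvalues of modulus greater than $1$ and at most $1$. In suitable norms, $\|Tv_+\|\ge\lambda\|v_+\|$ and $\|Tv_-\|\le\lambda'\|v_-\|$, with $\lambda>\lambda'>1$. Near $w^*$, an epoch thus preserves the cone $\|v_-\|\le\|v_+\|$ and expands $\|v_+\|$ by a fixed factor. Every nonzero perturbation in this cone eventually leaves that neighbourhood. ∎

### 2.4 Sensitivity to the gains

For one sample, larger gains shorten the settling time. For a data set, multiplying all gains by a constant leaves $T$ unchanged. The next result shows that making them unequal cannot improve the stability criterion.

**Theorem 3.** *Let Assumption 1 hold, and define $\gamma_\pm$ by (1).*

*(i) If $\gamma_-<\gamma<\gamma_+$, then $\kappa\theta^*>1$ for every gain law $\nu$. The neuron therefore diverges, and the networks of Theorem 2 are unstable.*

*(ii) With equal gains, $\kappa\theta^*<1$ whenever $\gamma<\gamma_-$ or $\gamma>\gamma_+$. The neuron then converges.*

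*(iii) With equal gains and $\gamma_-<\gamma<\gamma_+$, in probability,*

$$
\rho_n\longrightarrow\frac{e^{-\gamma(1-r)}}r,
\qquad\text{where } r\in(0,1)\text{ solves }\quad\frac{1-r^2}{2\log(1/r)}=\frac1{\kappa\gamma}.
$$

*Proof.* Suppose $\gamma\le1$. By (18), $\theta^*\ge\gamma$. With equal gains $c_k=\gamma$, and $\Lambda\le1$ gives equality. This yields the threshold $\gamma_-$.

Suppose $\gamma>1$. Recall that $\omega=\gamma/t=\int k(1-q_k)^{-1}d\nu$. Since $\Lambda(|q_k|)\le(1-|q_k|^2)/(2k\operatorname{Re}t)$,

$$
\theta(z)\le\frac{|t|^2}{2\gamma\operatorname{Re}t}
\int k\,\frac{1-|q_k|^2}{|1-q_k|^2}\,d\nu
=1-\frac{\bar k}{2\operatorname{Re}\omega}
\le1-\frac{\bar kt_*}{2\gamma}.
$$

The last step uses Lemma 2. Both inequalities become equalities as $z\uparrow1$, where $t\to t_*$. Hence $\theta^*=1-\bar kt_*/(2\gamma)$.

Let $u>0$ solve $h(u)=\gamma$. Jensen's inequality gives $\bar kt_*\le u$, with equality for equal gains. Therefore

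$$
\theta^*\ge1-\frac u{2\gamma}=\frac{1+e^{-u}}2.
$$

The right side decreases from $1$ to $1/2$ as $\gamma$ increases. If $\kappa\ge2$, it always exceeds $1/\kappa$. Otherwise it equals $1/\kappa$ at $u=\log(\kappa/(2-\kappa))$, which is $\gamma=\gamma_+$. This proves (i) and (ii).

With equal gains, $z=qe^{\gamma(1-q)}$ and $\theta=\gamma\Lambda(|q|)$. Any point with $\kappa\theta=1$ has $|q|=r$, and hence $|z|\ge re^{\gamma(1-r)}$. Inside the window, $\kappa\theta$ crosses $1$ on the positive real axis, where equality holds. Thus $R=re^{\gamma(1-r)}$, and Theorem 1 gives (iii). ∎

**Remark.** Scaling input coordinate $i$ by $a_i>0$ has the same effect on $G$ as replacing $k_i$ by $k_ia_i^{1+\alpha}$. The theorems therefore also cover independent features whose scales are bounded above and below.

## 3 Examples

The table evaluates (1). Its entries come from the formulas, not from simulations.

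| Input law | $\alpha$ | $\kappa$ | Divergence window for $N/n$ |
|---|---|---|---|
| Uniform on $[-1,1]$ | $0$ | $4/3$ | $(3/4,\ 2\log2)$ |
| Uniform on $[-1,1]$ | $1/2$ | $25/24$ | $(0.960,\ 1.042)$ |
| Gaussian | $0$ | $\pi/2$ | $(2/\pi,\ 1.785)$ |
| Gaussian | $1/2$ | $1.079$ | $(0.927,\ 1.081)$ |
| Laplace | $0$ | $2$ | $(1/2,\ \infty)$ |

**Growth rate.** For Gaussian inputs, equal gains, update (2) and $N=n$, Theorem 3 gives $r\approx0.612$ and $\lim\rho_n\approx1.109$. The weights eventually grow by about eleven percent per epoch. Meanwhile, every presented sample is fitted within the a priori time $1/\sum_ik_i|x_{si}|$.

**Effect of the exponent.** The window contains $N/n=1$ for every $\alpha<1$. It shrinks to that point as $\alpha\uparrow1$, where the update direction becomes the gain-weighted gradient.

## 4 Conclusion and Future Work

Finite-time settling on each sample does not imply convergence over epochs. On random data, the signed-power updates diverge in a sharp range of sample sizes around the interpolation threshold, and equal gains make this range smallest.

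The multi-layer result is local and assumes that the first-layer backpropagated vectors are parallel at $w^*$. Removing that assumption remains open. So do the critical case $\kappa\theta^*=1$, correlated inputs, and reshuffling between epochs.

## Broader Impact

A settling-time certificate for individual samples should not be used as a certificate for repeated training in a time-critical system. Adding correctly labelled samples can turn a convergent procedure into a divergent one. Under the stated assumptions, (1) identifies those sample sizes before training begins.
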